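\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{THE}{Theorem}
\newtheorem{LEM}{Lemma}
\newtheorem{PRO}{Proposition}
\newtheorem{COR}{Corollary}
\newtheorem{DEF}{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\CONS}{\textup{CONS}}
\newcommand{\BW}{\textup{BW}}

\begin{document}

\title{Exploiting Hidden Backdoors into Heterogeneous\\
Conservative and Bounded Width Classes of CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strong backdoor set of size $k$ reduces a CSP instance with domain size
$d$ to $d^k$ tractable instances. If the arity is unbounded, finding such a
set is W[2]-hard, even over the Boolean domain. We show that the set can be
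exploited without being found. Our base class is the union of all tractable
conservative classes and all idempotent classes of bounded width, and each
instantiation of the backdoor may lead to a different class. For constraints
given as tables, we obtain a zero-error randomized algorithm with expected
running time $f(k,d)\,n^{O(1)}$, where the exponent is an absolute constant.
This settles the complexity of solving CSP by strong backdoors for all
conservative polymorphism properties, including all idempotent ones over the
Boolean domain. Tractable classes that are neither conservative nor of bounded
width are not covered.
\end{abstract}

\section{Introduction}

A strong backdoor set of an instance of the constraint satisfaction problem
(CSP) is a set of variables each of whose instantiations moves the instance
into a tractable \emph{base class}~\cite{WGS}. The base class is
\emph{heterogeneous} if it is a union of tractable classes. Gaspers, Misra,
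Ordyniak, Szeider, and \v{Z}ivn\'y~\cite{GMOSZ} introduced such classes and
studied those defined by polymorphisms.

A known backdoor set of size $k$ lets us solve an instance with domain size $d$
by $d^k$ calls to polynomial-time algorithms. The natural parameter is
therefore $k+d$. The detection algorithm in \cite[Theorem~10]{GMOSZ} needs the
maximum arity as a third parameter. Without it, detection is W[2]-hard for
idempotent polymorphisms, already over the Boolean
domain~\cite[Theorem~12]{GMOSZ}. However, the purpose of detecting a backdoor
set is to solve the instance, and this lower bound says nothing about solving.
We ask whether the mere \emph{existence} of a small heterogeneous backdoor set
makes an instance of arbitrary arity easy.

\paragraph{Hidden Backdoor Sets}
Consider the table with a row for each $y\in\F^g$, a column for each linear
form $\ell$, and entries $\ell(y)$. Suppose an instance contains $k$ such
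constraints on disjoint scopes, together with further constraints, and each of
the $k$ scopes contains one backdoor variable. Guessing these variables costs
$2^{gk}$, and so does guessing a row in each table. Any two rows differ in
half of the columns, so a pair of rows that the backdoor must separate reveals
little about it. Moreover, the algorithm that applies after instantiation
depends on the values of the unknown variables. It may be unit propagation for
some values and Gaussian elimination for others.

\paragraph{Results}
Let $\CONS$ be the class of instances preserved by a conservative weak near
unanimity operation. By Bulatov's dichotomy~\cite{Bul}, it is the union of the
tractable conservative classes. Let $\BW$ be the class of instances preserved
by an idempotent algebra of bounded width. It includes the min/max,
semilattice, majority, and near unanimity classes. Throughout, constraints are
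given by listing their tuples, and $n$ is the input size.

\begin{THE}\label{the:main}
There are a computable function $f$, an absolute constant $c$, and a
randomized algorithm that, given a CSP instance $I$ and an integer $k$, runs
in time $f(k,d)\,n^c$ and outputs a solution, ``unsatisfiable'', or ``don't
know''. The first two outputs are always correct. If $I$ has a strong
$(\CONS\cup\BW)$-backdoor set of size at most $k$, then ``don't know'' has
probability at most $1/2$.
\end{THE}

Thus, for these classes, arity can be dropped from the parameter when the goal
is to solve the instance, although detection is W[2]-hard. We obtain a
dichotomy for all sets of conservative operations
(Corollary~\ref{cor:dich}). Idempotent Boolean operations are conservative, so
this includes the Boolean setting of the lower bound above. The main difficulty
is that linear equations and local consistency both occur, in different
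instantiations or even in the same one. For example, one conservative operation
on three elements can preserve both linear equations and Horn clauses.

\paragraph{Approach}
We first show that our base classes are solved by local consistency together
with computations modulo $2$ (Section~\ref{sec:base}). Next we use the fact
that tables have at most $n$ rows. We compute a short list of large sets of
rows such that, on one of them, a given backdoor variable is nearly constant
or nearly an affine function of few columns (Section~\ref{sec:charts}). The
affine functions remain unknown, but their products lie in a vector space of
polylogarithmic dimension. We run the solver on subspaces of that space, which
treats all instantiations of all candidate backdoor sets at once
(Section~\ref{sec:alg}).

\paragraph{Related Work}
Carbonnel, Cooper, and Hebrard~\cite{CCH} proved that detection is W[2]-hard
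for every tractable class built from idempotent operations by unions and
intersections. Ganian, Ramanujan, and Szeider~\cite{GRS1,GRS2} obtained
algorithms for more general kinds of backdoors into finite languages, where
the arity is bounded. Gaspers and Szeider~\cite{GS1} call the task of solving
an instance without having to report a backdoor set \emph{permissive}. For SAT
and bounded treewidth they solved it by approximating a smallest backdoor
set~\cite{GS2}.

Our proof relies on Zhuk's recent universal algorithm~\cite{Zhuk26}, in the
formulation by words due to Bodirsky~\cite{Bod}, from whom we also take the
representation of subword counts by permutation groups. Zhuk~\cite{Zhuk18}
earlier used the size of explicit tables to handle unbounded arity. We further
use representative sets obtained from tensors, in the style of
Lov\'asz~\cite{Lov} and Marx~\cite{Marx}, and the reweighting method of
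Clarkson~\cite{Cla} and of Br\"onnimann and Goodrich~\cite{BG}.

\section{Preliminaries}

\paragraph{CSP}
Let $D$ be a domain of size $d\ge2$. A \emph{constraint} consists of a nonempty
set of variables, its \emph{scope}, and a set $R$ of maps from the scope to
$D$. We denote the constraint by $R$ and call the maps its \emph{rows} and the
variables its \emph{columns}. Two rows \emph{agree} if they coincide on their
common variables. An \emph{instance} is a list of constraints, and its
variables are those occurring in them. A \emph{solution} is an assignment $s$
whose restriction $s|R$ to each scope is a row of $R$. The input size $n$
bounds $d$ and the numbers of variables, constraints, and rows. A
\emph{subinstance} is obtained by deleting rows.

An instance is \emph{pairwise consistent} if each row agrees with some row of
every other constraint. It is \emph{arc consistent} if no constraint is empty
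and, for each variable $x$, all constraints on $x$ have the same projection
onto $x$, called the \emph{list} of $x$. It is \emph{singleton arc consistent}
if, in addition, for each $x$ and each $a$ in the list of $x$, it has an arc
consistent subinstance in which $x$ has the list $\{a\}$.

\paragraph{Words}
Let $r=\lfloor d/2\rfloor$ and let $p$ be a prime. Two words over $D$ are
\emph{$p$-equivalent} if every word of length at most $r$ has the same number
of occurrences in both, modulo $p$, as a not necessarily contiguous subword.
This relation is compatible with concatenation and with applying a map
$D\to D$ to all letters. Its classes form a finite
$p$-group~\cite[Section~3]{Bod}. An instance \emph{passes the $p$-test} if one
can choose for each constraint a word of its rows, of length $1$ modulo $p$,
so that for every variable all projections of these words onto it are
$p$-equivalent.

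\paragraph{Algebras}
An operation \emph{preserves} a set of rows if the set is closed under its
coordinatewise application. An algebra preserves an instance if all its
operations preserve all constraints. An operation $\phi$ is \emph{idempotent}
if $\phi(a,\dots,a)=a$, and \emph{conservative} if it always returns one of
its arguments. A \emph{weak near unanimity} (WNU) operation is an idempotent
operation of arity at least $3$ with
$\phi(b,a,\dots,a)=\dots=\phi(a,\dots,a,b)$. A \emph{polynomial} is a term
operation with some arguments fixed to constants. An algebra is \emph{abelian}
if $g(a,\bar c)=g(a,\bar c')$ implies $g(b,\bar c)=g(b,\bar c')$ for all
polynomials $g$ and all $a,b,\bar c,\bar c'$. For prime quotients of
congruences and solvability we refer to~\cite{HM}.

\paragraph{Backdoors}
For an assignment $\tau:B\to D$, let $R_\tau$ be the set of rows of $R$ that
agree with $\tau$. The instance $I[\tau]$ consists of the sets $R_\tau$ with
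the columns in $B$ removed. The set $B$ is a \emph{strong $\CCC$-backdoor set}
if $I[\tau]\in\CCC$ for every $\tau$. An idempotent algebra preserves $I[\tau]$
exactly if it preserves every $R_\tau$. The nonempty sets $R_\tau$ partition
$R$, and we call them its \emph{slices}.

\paragraph{Parameterized Complexity}
We assume $k\ge1$ and put
\[
q=d^k,\qquad \gamma=\frac1{6dk},\qquad
\kappa=q(\lfloor\log n\rfloor+1),\qquad M=(\kappa+1)^k .
\]
A quantity is \emph{moderate} if it is at most $(\log n)^{c'}$ with $c'$
computable from $k$ and $d$. Instances whose size is bounded by a computable
function of $k$ and $d$ are solved by brute force. We may therefore assume
that $n$ is so large that each moderate quantity below is at most $n^\gamma$.
All polynomial running times have absolute exponents.

\section{Base Classes and Their Closure Properties}\label{sec:base}

We use four known results.

\begin{PRO}[\cite{Bul}]\label{pro:cons}
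A conservative WNU operation generates ternary operations $g,h$ such that on
each two-element subset of $D$ one of the following holds: both equal
$x\wedge y\wedge z$ for the same semilattice operation $\wedge$; $g$ is the
majority operation and $h$ the first projection; or $h$ is the minority
operation and $g$ the first projection.
\end{PRO}

\begin{PRO}[\cite{Val,KKVW,BK,Koz}]\label{pro:bw}
For a finite idempotent algebra $\A$ the following are equivalent:
\begin{enumerate}
\item no quotient of a subalgebra of $\A$ is abelian and has more than one
element;
\item $\A$ has WNU term operations $v,w$ of arities $3$ and $4$ with
$v(b,a,a)=w(b,a,a,a)$.
\end{enumerate}
In this case $\A$ is said to have \emph{bounded width}, and every instance
that is preserved by $\A$ and has a singleton arc consistent subinstance is
satisfiable.
\end{PRO}

\begin{PRO}[{\cite{Zhuk26}, \cite[Theorem~1.5 and Section~3.4]{Bod}}]
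\label{pro:words}
Let $J$ be preserved by a WNU operation, and let $L(x)\subseteq D$ be nonempty
for each variable $x$. Suppose that for each $x$ and each $a\in L(x)$ there is
an arc consistent subinstance whose lists are contained in those given by $L$,
in which $x$ has the list $\{a\}$, and which passes the $p$-test for every
prime $p\le d$. Then $J$ is satisfiable.
\end{PRO}

Indeed, under this hypothesis the procedure \textsc{Decide} of~\cite{Bod} never
deletes a value of $L$, and so it accepts.

\begin{PRO}[{\cite[Theorem~2.8 and Lemma~4.15]{HM}}]\label{pro:tct}
Let $\alpha\prec\beta$ be a nonabelian prime quotient of a finite algebra, and
let $(a,b)\in\beta\setminus\alpha$. There are a subset $U$, an element
$1\in U$, a unary polynomial $g$ with range $U$, and a binary polynomial
$\wedge$ preserving $U$ with the following properties. Exactly one of
$g(a),g(b)$ equals $1$. For all $x,y\in U$ we have $x\wedge1=1\wedge x=x$ and
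$x\wedge(x\wedge y)=x\wedge y$.
\end{PRO}

Let $\PP$ be the finite set of algebras on $D$ of the following two types.
\begin{itemize}
\item \emph{Type C:} $(D;\phi)$, where $\phi$ is ternary and conservative and
on each two-element subset equals $x\wedge y\wedge z$, the majority operation,
or the minority operation.
\item \emph{Type W:} $(D;v,w)$ with $v,w$ as in Proposition~\ref{pro:bw}.
\end{itemize}
For $g,h$ as in Proposition~\ref{pro:cons}, the operation
$g(h(x,y,z),h(y,z,x),h(z,x,y))$ is of type C. Conversely, every operation of
type C is a WNU operation. Hence $\CONS\cup\BW$ consists of the instances
preserved by a member of $\PP$.

A set $V\subseteq D$ is \emph{linear} for $\A\in\PP$ if $|V|=2$, the algebra
$\A$ has type C, and $\phi$ is the minority operation on $V$. After identifying
$V$ with $\F$, this operation is $x+y+z$. On all other sets of at least two
values we can compute conjunctions.

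\begin{LEM}\label{lem:and}
Let $\A\in\PP$, and let $V\subseteq D$ with $|V|\ge2$ not be linear for $\A$.
There are a nonempty set $W\subsetneq V$, an element $1\in D$, and, for each
$j\geq 1$, a $j$-ary polynomial $f_j$ of $\A$ with constants from $V$ such that
for all $a_1,\dots,a_j\in V$,
\[ f_j(a_1,\dots,a_j)=1\iff a_1,\dots,a_j\in W. \]
\end{LEM}
\begin{proof}
Let $S$ be the subalgebra generated by $V$. Every polynomial of $S$ can be
written with constants from $V$.

Suppose first that $S$ has a nonabelian prime quotient $\alpha\prec\beta$ with
$(a,b)\in\beta\setminus\alpha$ for some $a,b\in V$. Apply
Proposition~\ref{pro:tct}. If $x,y\in U$ and $x\wedge y=1$, then
$x=x\wedge1=x\wedge(x\wedge y)=1$, and so also $y=1$. We can thus take
$W=\{a\in V:g(a)=1\}$ and $f_j=g(x_1)\wedge\dots\wedge g(x_j)$.

This case always applies to type W. Take $\beta=S^2$ and let $\alpha$ be a
maximal congruence. The quotient is nonabelian. The classes of $\alpha$ are
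proper subalgebras, so none of them contains $V$.

For type C we have $S=V$, so the only remaining case is that $V$ is solvable.
Then its two-element subalgebras are abelian, and $\phi$ is the minority
operation on each of them. As $V$ is not linear, $|V|\ge3$. Let $\alpha$ be a
maximal congruence. The abelian algebra $V/\alpha$ has just two elements. To
see this, suppose that $a,b,c$ are distinct elements of it. If
$\phi(a,b,c)=a=\phi(a,b,b)$, then $c=\phi(b,b,c)=\phi(b,b,b)=b$, a
contradiction. The other two possible values of $\phi(a,b,c)$ are excluded
symmetrically.

Let $W$ be a class of $\alpha$ containing distinct elements $u,w$, and let
$v\in V\setminus W$. By conservativity, $g(x)=\phi(x,u,v)$ equals $v$ on $W$
and $u$ on $V\setminus W$. Hence $x'=g(g(x))$ equals $u$ on $W$ and $v$ on
$V\setminus W$. Put $y*x=\phi(\phi(y,u,x'),x',u)$. For $y\in\{u,w\}$ this is
$y$ if $x\in W$, and $u$ otherwise. We take $1=w$ and
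$f_j=(\cdots(w*x_1)*\cdots)*x_j$.
\end{proof}

Proposition~\ref{pro:words} uses all primes up to $d$. Our algorithm will only
be able to compute modulo $2$. We now show that this is enough for the algebras
in $\PP$.

A \emph{partial solution} is a set of mutually agreeing rows from distinct
constraints. For a family $\FF$ of partial solutions and $P\in\FF$, let $\FF_P$
be the subinstance of all rows $t$ with $P\cup\{t\}\in\FF$. We write $\FF_t$
for $\FF_{\{t\}}$ and call the rows of $\FF_\emptyset$ the rows of $\FF$.

\begin{DEF}
A \emph{parity family} is a nonempty family $\FF$ of partial solutions of size
at most $4$ such that
\begin{itemize}
\item $\FF$ is closed under subsets;
\item each member of size at most $3$ extends within $\FF$ to any further
constraint; and
\item $\FF_t$ passes the $2$-test for every row $t$ of $\FF$.
\end{itemize}
\end{DEF}

\begin{THE}\label{the:parity}
If an instance $J$ is preserved by some $\A\in\PP$ and has a parity family,
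then it is satisfiable.
\end{THE}
\begin{proof}
For $P\in\FF$ with $|P|\le2$, the instance $\FF_P$ is arc consistent. Hence
$\FF_\emptyset$ and all $\FF_t$ are singleton arc consistent. For type W we are
done by Proposition~\ref{pro:bw}.

Let $\A=(D;\phi)$ have type C. We apply Proposition~\ref{pro:words} with the
lists of $\FF_\emptyset$. Given $x$ and $a$, choose a row $t$ of $\FF$ with
$t(x)=a$. Let $J_t$ consist of the rows of $J$ whose values all lie in the
lists of $\FF_t$. It contains $\FF_t$, is arc consistent with the same lists,
and passes the $2$-test. It is preserved by $\phi$ because $\phi$ is
conservative. It remains to show that $J_t$ passes the $p$-test for odd $p$.

Say that a word of tuples \emph{represents} a tuple $u$ if its projection onto
each column $y$ is $p$-equivalent to the one-letter word $u(y)$. For a
constraint $R$ of $J_t$, let $R^*\supseteq R$ be the set of tuples represented
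by words over $R$. A tuple represented by a word over $R^*$ again lies in
$R^*$. If $t_1\cdots t_m$ represents $u$, then
$\phi(t_1,v,w)\cdots\phi(t_m,v,w)$ represents $\phi(u,v,w)$, and likewise for
the other arguments. Replacing one argument at a time shows that $\phi$
preserves $R^*$.

We construct a second operation that preserves $R^*$. Consider the map
\[
\psi(a,b,c)=\bigl(a,\ \phi(a,b,\phi(a,b,c)),\ \phi(a,b,c)\bigr).
\]
Its output has at most two distinct entries: they lie in $\{a,b\}$ if
$\phi(a,b,c)\in\{a,b\}$, and otherwise the output is $(a,c,c)$. On a linear set
$\psi(a,b,c)=(a,c,a+b+c)$, so there $\psi^3$ is the identity. Follow $\psi^3$
by the map
\[
(a,b,c)\mapsto\bigl(\phi(a,e,e),\phi(b,e,e),\phi(c,e,e)\bigr),
\qquad e=\phi(a,b,c).
\]
This map is the identity on linear sets and has constant triples as outputs on
all other two-element sets. The composition is a triple $(a',b',c')$ of term
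operations. Its output is always constant or contained in a linear set, and it
fixes every triple contained in a linear set.

Let $m(a,b,c)$ be the value that occurs at least twice among $a',b',c'$. Then
$m$ is conservative and is the majority operation on each linear set. With
$e'=\phi(a',b',c')$, the following identity holds in the group of words: 
\[
m(a,b,c)=a'\Bigl((a'^{-1}b')(a'^{-1}c')(a'^{-1}e')^{-1}\Bigr)^{1/2}.
\]
Indeed, the three inner factors are powers of a single element. Their exponents
are $i$, $j$, and $-(i\oplus j)$ with $i,j\in\{0,1\}$, and
$i+j-(i\oplus j)=2ij$. Since the group has odd order, inverses and square roots
are fixed positive powers. The identity therefore shows that $m$ preserves
$R^*$.

The algebra $(D;\phi,m)$ is conservative and has a semilattice or majority
term operation on every two-element subset. So it satisfies the first condition
of Proposition~\ref{pro:bw}. The instance formed by the sets $R^*$ contains the
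singleton arc consistent instance $\FF_t$, and hence has a solution $s$. Words
over $R$ that represent the tuples $s|R$ show that $J_t$ passes the $p$-test.
\end{proof}

\section{Approximating Backdoor Variables}\label{sec:charts}

From now on, $B$ is a strong $(\CONS\cup\BW)$-backdoor set of $I$ with
$|B|\le k$. It is used only in the analysis. In this section we fix a
constraint $R$. It has at most $q$ slices, each preserved by a member of $\PP$.

For $V\subseteq D$, a slice and its rows are \emph{$V$-foreign} if the slice is
preserved by some $\A\in\PP$ for which $V$ is not linear. In particular, all
rows are $V$-foreign if $|V|\ge3$. A column $x$ is \emph{$\delta$-inside $V$
on} $G\subseteq R$ if $t(x)\notin V$ for at most $\delta|G|$ rows $t\in G$.

The next lemma lets us shrink the set of values used by many columns. The idea
is that otherwise the conjunctions of Lemma~\ref{lem:and} would generate more
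than $n$ rows.

\begin{LEM}\label{lem:step}
Let $0<\delta\le1/2$ with $1/\delta$ moderate. There are $\eta>0$ with $1/\eta$
moderate and a randomized polynomial-time procedure with the following
property. Its input consists of a nonempty $G\subseteq R$, a set $V$ with
$|V|\ge2$, and a nonempty set $X$ of columns that are $(\eta\delta/2)$-inside
$V$ on $G$. With probability at least $n^{-2\gamma}$ it returns
$G'\subseteq G$ such that $|G'|\ge\eta|G|$ and one of the following holds.
\begin{enumerate}
\item[(a)] At least $n^{-2\gamma}|X|$ columns of $X$ are $\delta$-inside a
proper subset of $V$ on $G'$.
\item[(b)] At most $\delta|G'|$ rows of $G'$ are $V$-foreign.
\end{enumerate}
\end{LEM}
\begin{proof}
Put
\[
\rho=\frac{(\delta/2)^{q+1}}q,\qquad
j=\Bigl\lceil\frac{\gamma\log n}{\log(1/\rho)}\Bigr\rceil,\qquad
h=\lceil\rho^{-2/\gamma}\rceil,\qquad \eta=\frac{\rho}{8hj}.
\]
Then $\rho^j\ge\rho n^{-\gamma}$ and $h^j\ge n^2$. The procedure applies one of
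two rules, each with probability $1/2$. All choices are uniform.

\emph{Rule 1.} Choose $i\in\{0,\dots,q\}$. Starting from $G$, do the following
$i$ times: choose $x\in X$ and $v\in V$, and keep only the rows $t$ with
$t(x)=v$. Return the remaining rows.

\emph{Rule 2.} Choose a nonempty $W\subsetneq V$ and a tuple
$T=((u_v)_{v\in V},t_1,\dots,t_j)$ of rows of $G$. Let $X_T$ be the set of
$x\in X$ with $u_v(x)=v$ for all $v\in V$ and $t_1(x),\dots,t_j(x)\in W$.
Return
\[
G_T=\{t\in G: t(x)\notin W\text{ for at most }\delta|X_T|/2
\text{ columns }x\in X_T\}.
\]

Call a column \emph{spread} on a slice $S$ if it takes each value of $V$ on at
least $\rho|G|$ rows of $G\cap S$. We distinguish two cases.

\medskip\noindent
\emph{Case 1: on each $V$-foreign slice, fewer than $|X|/(2q)$ columns of $X$
are spread.} Then at least half of the columns are spread on no such slice. We
follow Rule~1 and treat these slices one after another. Let $H$ be the current
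set of rows; we will always have $|H|\ge(\delta/2)^q|G|\ge\eta|G|$.

If at least $|X|/4$ columns take some value of $V$ on fewer than $\delta|H|/2$
rows of $H$, then (a) holds for $H$ and we stop. Otherwise at least $|X|/4$
columns are not spread on the next slice $S$ and take every value of $V$ on at
least $\delta|H|/2$ rows of $H$. With probability at least $1/(4d)$, the rule
picks such a column together with a value that it takes on fewer than
$\rho|G|$ rows of $G\cap S$. This keeps at least a $\delta/2$ fraction of $H$
and leaves fewer than $\rho|G|$ rows of $S$.

Once all these slices have been treated, at most $q\rho|G|\le\delta|H|$ foreign
rows remain, so (b) holds. The overall success probability is at least
$(4d)^{-q}/(2q+2)$.

\medskip\noindent
\emph{Case 2: the set $X_1\subseteq X$ of columns spread on some fixed
$V$-foreign slice $S$ has size at least $|X|/(2q)$.} Apply
Lemma~\ref{lem:and} to an algebra that preserves $S$ and for which $V$ is not
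linear, and assume that Rule~2 picks the resulting set $W$.

Consider the following auxiliary experiment. Choose $x^*\in X_1$ uniformly.
Then choose rows of $G\cap S$ independently and uniformly subject to these
conditions: for each $v\in V$ a row $u_v$ with $u_v(x^*)=v$, and for each
$a\le j$ and $b\le h$ a row $t_{a,b}$ with $t_{a,b}(x^*)\in W$. A
\emph{selection} consists of all $u_v$ and one $t_{a,b}$ for each $a$. There
are $h^j$ selections. Each gives a tuple $T$ as in Rule~2, always with the same
distribution, and $x^*\in X_T$.

We claim that $|G_T|\ge\eta|G|$ with probability at least $1/4$. Suppose not.
Fix a selection and condition on $x^*$ and on its tuple $T$, where
$|G_T|<\eta|G|$. Each unselected row takes any given value with probability at
most $1/(\rho|G|)$. So some unselected row lies in $G_T$ with probability at
most $hj\eta/\rho=1/8$. The expected fraction of columns in $X_T$ that have a
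value outside $V$ on some unselected row is at most
$hj\eta\delta/(2\rho)=\delta/16$. This fraction exceeds $\delta/2$ with
probability at most $1/8$.

If neither event occurs, the selection is \emph{isolated} in the following
sense: for every unselected row $t$, there is $x\in X_T$ with $t(x)\notin W$ on
which all sampled rows have values in $V$. Each selection is thus isolated with
probability at least $(3/4)^2>1/2$. Hence some outcome has more than $n$
isolated selections.

For each selection, apply $f_j$ to its rows $t_1,\dots,t_j$, using $u_v$ in
place of the constant $v$. The result is a row of $S$. Given an isolated
selection and any other selection, let $t$ be a row chosen only by the latter,
and let $x$ be the column provided by isolation. The first result has the value
$1$ at $x$ and the second does not. So $S$ has more than $n$ rows. This
contradiction proves the claim.

In the experiment, a given tuple $T$ has probability at most
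\[
\frac{|X_T\cap X_1|}{|X_1|}\,(\rho|G|)^{-(j+|V|)} .
\]
It follows that $|X_T|<\rho^{j+d}|X_1|/8$ has probability at most $1/8$. So
with probability at least $1/8$ we have both $|G_T|\ge\eta|G|$ and
$|X_T|\ge\rho^{j+d}|X_1|/8$. By the same displayed bound, a uniformly random
tuple has both properties with probability at least $\rho^{j+d}/8$.

By averaging, at least half of the columns in $X_T$ are $\delta$-inside $W$ on
$G_T$. As $\rho^j\ge\rho n^{-\gamma}$ and the other factors are moderate, (a)
holds with the stated probability.
\end{proof}

We now turn these sets of rows into approximate descriptions of the columns.
We identify each two-element set of values with $\F$ in an arbitrary way.

\begin{DEF}
A \emph{chart} of \emph{precision} $\delta$ for $R$ consists of
\begin{itemize}
\item a nonempty set $G\subseteq R$ and a set $V\subseteq D$ with
$|V|\in\{1,2\}$;
\item a set $K$ of at most $\kappa$ columns, with $K=\emptyset$ if $|V|=1$;
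\item a nonempty set $X$ of columns and, for each $x\in X$, an affine map
$\hat x:V^K\to V$.
\end{itemize}
A row $t\in R$ \emph{fits} $x\in X$ if $t|K\in V^K$ and $t(x)=\hat x(t|K)$. We
require that for each $x\in X$, all but at most $\delta|G|$ rows of $G$ fit
$x$. The chart is \emph{right for} a column $b$ if $b\in X$ and either $|V|=1$
or at most $\delta|G|$ rows of $G$ are $V$-foreign.
\end{DEF}

\begin{LEM}\label{lem:charts}
Let $0<\delta\le1/2$ with $1/\delta$ moderate. There are $\eta>0$ with $1/\eta$
moderate and a randomized polynomial-time algorithm that, given a nonempty
$G_0\subseteq R$, lists at most $n^{5\gamma d}$ charts of precision $\delta$,
each with $G\subseteq G_0$ and $|G|\ge\eta|G_0|$. Except with probability
$n^{-10}$, the list contains a right chart for every column of $R$. Only this
last property depends on the existence of $B$.
\end{LEM}
\begin{proof}
Put $\varepsilon_1=\delta/(\kappa+2)^2$. For $i=2,\dots,d$, let $\eta_i$ be
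given by Lemma~\ref{lem:step} for $\varepsilon_{i-1}$, and put
$\varepsilon_i=\eta_i\varepsilon_{i-1}/2$. Let $\eta=\eta_2\cdots\eta_d$. Say
that a pair $(G,V)$ \emph{serves} $x$ if $x$ is $\varepsilon_1$-inside $V$ on
$G$, and either $|V|=1$ or at most $\varepsilon_1|G|$ rows of $G$ are
$V$-foreign.

\emph{Step 1: finding pairs.} We define a procedure $\textsc{Split}(G,V)$ that
outputs a serving pair for every column that is $\varepsilon_{i}$-inside $V$ on
$G$, where $i=|V|$. If $i=1$, it outputs $(G,V)$. Otherwise let $X$ be the set
of these columns. The procedure performs $\lceil n^{2\gamma}\ln n\rceil+1$
rounds, stopping early if $X$ becomes empty. In each round it draws
$\lceil n^{2\gamma}\log^2n\rceil$ independent sets $G'$ using
Lemma~\ref{lem:step}. For each of them with $|G'|\ge\eta_i|G|$, it
\begin{itemize}
\item outputs $(G',V)$ if $i=2$;
\item calls $\textsc{Split}(G',V')$ for each $V'\subset V$ of size $i-1$; and
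\item removes from $X$ the columns that are $\varepsilon_{i-1}$-inside such a
$V'$ on $G'$.
\end{itemize}

Except with probability $e^{-\log^2n}$, a round produces a set satisfying (a)
or (b). If (b) ever holds, then $i=2$ and $(G',V)$ serves every column that was
initially in $X$. Otherwise each round shrinks $X$ by a factor of
$1-n^{-2\gamma}$. Then $X$ becomes empty, and every column is served by a
recursive call.

We call $\textsc{Split}(G_0,D)$. Each call makes at most $n^{5\gamma}$ outputs
and recursive calls, so there are at most $n^{5\gamma d}$ pairs. A union bound
over all rounds gives the error probability.

\emph{Step 2: finding affine maps.} For an output pair $(G,V)$, let $X$ be the
set of all columns that are $\varepsilon_1$-inside $V$ on $G$. We discard the
pair if $X=\emptyset$. If $|V|=1$, we already have a chart. If $|V|=2$, we
start with $K=\emptyset$ and proceed as follows.

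Partition the rows $t\in G$ with $t|K\in V^K$ into \emph{blocks}, chosen one
after another. The vectors $(1,t|K)$ of each block form a basis for the vectors
of all rows not in earlier blocks. Each block has at most $\kappa+1$ rows. For
each $x\in X$ and each block on which $x$ has values in $V$, compute one affine
map that gives the values of $x$ on that block. Accept $x$ if, for one of these
maps, all but $\delta|G|$ rows of $G$ fit $x$. If all of $X$ is accepted, we
have a chart. Otherwise add an unaccepted column to $K$ and repeat, discarding
the pair if $|K|$ exceeds $\kappa$.

It remains to show that a pair with at most $\varepsilon_1|G|$ foreign rows is
not discarded in this way. Suppose that $x_1,\dots,x_{\kappa+1}$ are added, in
this order. Let $G^-$ be the set of non-foreign rows of $G$ whose values on
these columns lie in $V$. Then $e=|G\setminus G^-|$ is at most
$(\kappa+2)\varepsilon_1|G|$.

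In a non-foreign slice, the rows with values in $V$ on these columns project
onto an affine subspace with at most $n$ points. Hence the vectors
$(1,t(x_1),\dots,t(x_{\kappa+1}))$ with $t\in G^-$ span a space of dimension at
most $\kappa$. So on $G^-$ some $x_i$ is an affine function of
$x_1,\dots,x_{i-1}$.

Consider the moment when $K=\{x_1,\dots,x_{i-1}\}$. At most $e$ blocks meet
$G\setminus G^-$. Since $e(\kappa+2)\le\delta|G|<|G|$, some block lies within
$G^-$. The map computed from the first such block is correct on all rows of
$G^-$ that are not in earlier blocks. It therefore fails on at most
$e+e(\kappa+1)\le\delta|G|$ rows. So $x_i$ was accepted, a contradiction.
\end{proof}

\section{Tractability of Backdoor Exploitation for CSP}\label{sec:alg}

In this section we construct a procedure that refutes unsatisfiable instances
with a small backdoor set, and we derive Theorem~\ref{the:main} from it.

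\subsection{Treating All Instantiations at Once}

Suppose each row is labeled with a subspace of a vector space $T$. Every linear
functional on $T$ then defines a subinstance, consisting of the rows on whose
subspace it does not vanish. We can search for parity families in all these
subinstances simultaneously.

\begin{LEM}\label{lem:test}
Suppose we are given an instance, a vector space $T$ over $\F$ of dimension at
most $M$, and a subspace $U(t)\subseteq T$ for each row $t$. In polynomial time
we can compute a subspace $T_0\subseteq T$ with the following properties.
\begin{enumerate}
\item If $s$ is a solution and $\xi\in U(s|R)$ for all constraints $R$, then
$\xi\in T_0$.
\item If a linear functional $e$ does not vanish on $T_0$, then there is a
parity family such that $e$ does not vanish on $U(t)$ for any of its rows $t$.
\end{enumerate}
\end{LEM}
\begin{proof}
For each partial solution $P$ of size at most $4$ we keep a subspace $U[P]$.
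Initially it is $\bigcap_{t\in P}U(t)$, and $U[\emptyset]=T$. We apply the
following rules until nothing changes, and return $T_0=U[\emptyset]$.
\begin{itemize}
\item[R1] For $P'\subseteq P$, intersect $U[P]$ with $U[P']$.
\item[R2] For $|P|\le3$ and a constraint $R$ not used in $P$, intersect $U[P]$
with $\sum_t U[P\cup\{t\}]$. Here $t$ ranges over the rows of $R$ that agree
with $P$.
\item[R3] Intersect $U[\{t\}]$ with the subspace $\Lambda(t)$ defined next.
\end{itemize}

To define $\Lambda(t)$, add to all scopes a dummy variable $\star$ that has the
same value $a_0$ in all rows. Let $\mathbb A$ be the tensor algebra of
$\F^D\otimes T$ modulo the terms of degree greater than $r$. For a row $t'$ of
$R$ such that $\{t,t'\}$ is a partial solution, and for $u\in U[\{t,t'\}]$, put
\[ g(t',u)=\bigl(1+t'(x)\otimes u\bigr)_{x\in\mathrm{scope}(R)} . \]
This is a tuple of units of $\mathbb A$. Let $H_R$ be the group generated by
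all these tuples. Let $H\le\prod_RH_R$ consist of the families $(h_R)$ that
coincide on common variables. The degree-one part of such a family at $\star$
has the form $a_0\otimes u$, and $(h_R)\mapsto u$ is a homomorphism $H\to T$.
Its image is $\Lambda(t)$.

For the first property, the rules never remove $\xi$ from $U[P]$ when $P$
consists of rows of $s$. For R3 this is shown by the family
$h_R=g(s|R,\xi)$.

For the second property, let $\FF$ consist of all $P$ such that $e$ does not
vanish on the final space $U[P]$. It contains $\emptyset$, and R1 and R2 give
the first two conditions for a parity family. Let $t$ be a row of $\FF$. By R3,
some $(h_R)\in H$ has an image $u$ with $e(u)=1$. Write each $h_R$ as a product
of generators $g(t',u')$, and delete the factors with $e(u')=0$. The rows of
the remaining factors form a word over $\FF_t$.

The map $a\otimes u'\mapsto e(u')a$ extends to an algebra homomorphism. It
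sends $h_R(x)$ to the product of the elements $1+t'(x)$ along this word. The
coefficients of that product are the subword counts, modulo $2$, of the
projection onto $x$. So the projections onto each variable are $2$-equivalent.
Looking at $\star$ shows that all the words have odd length. Thus $\FF_t$
passes the $2$-test.

There are only polynomially many changes, so it remains to compute
$\Lambda(t)$. We first find few generators for $H_R$. Fix $t'$ and a basis
$u_1,\dots,u_m$ of $U[\{t,t'\}]$. The element $g(t',\sum_{i\in S}u_i)$ is the
image of $g_S=1+\sum_{i\in S}y_i$ under a homomorphism from the free algebra on
$y_1,\dots,y_m$, truncated above degree $r$. Let $\pi_i$ be the endomorphism of
that algebra which sets $y_i=0$, and put $\partial_ig=g\,\pi_i(g)^{-1}$.

For distinct $i_0,\dots,i_r\in S$, the element
$\partial_{i_0}\cdots\partial_{i_r}g_S$ is sent to $1$ by each of
$\pi_{i_0},\dots,\pi_{i_r}$. Each of its nonconstant monomials would have to
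contain $r+1$ different letters, so it equals $1$. It also equals $g_S$ times a
product of elements $g_{S'}^{\pm1}$ with $S'\subsetneq S$. By induction, the
generators with $|S|\le r$ suffice. Their number is moderate for each $t'$.

Finally we compute $H$. Fix a basis of $\F^D\otimes T$, and let $z$ be a word
of length at most $r$ over this basis. Send each basis letter to the sum of the
matrix units $E_{i,i+1}$ over the positions $i$ at which it occurs in $z$. This
defines a homomorphism $\mu_z$ from $\mathbb A$ to matrices of order $|z|+1$.
Its top right entry is the coefficient of $z$. So two elements of $\mathbb A$
are equal exactly if all their images are equal.

The number of words $z$ and the orders of the groups of unitriangular matrices
are moderate. Left multiplication by the matrices $\mu_z(h_R(x))$ therefore
represents $\prod_RH_R$ faithfully by permutations of polynomial degree. For
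each $z$ and each variable $x$ common to $R$ and $R'$, add the action
$Y\mapsto\mu_z(h_R(x))\,Y\,\mu_z(h_{R'}(x))^{-1}$ on a further copy of the
unitriangular group. Then $H$ is the pointwise stabilizer of the identity
matrices in these further copies. Generators of a pointwise stabilizer can be
computed in polynomial time~\cite{FHL}, and their images span $\Lambda(t)$.
\end{proof}

\subsection{Excluding a Product of Charts}

Let $0\le i\le k$. For $j=1,\dots,i$, suppose we have a chart
$(G_j,V_j,K_j,X_j)$ of precision $\delta_j$ for a constraint $R_j$ of $I$. The
constraints need not be distinct. An \emph{exclusion with factor} $N$ consists
of sets $E_j\subseteq G_j$ with $|E_j|\le N\delta_j|G_j|$ such that no solution
$s$ satisfies $s|R_j\in G_j\setminus E_j$ for all $j$. For $i=0$, an exclusion
states that $I$ is unsatisfiable.

A chart describes a backdoor variable only approximately, and we do not know on
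which rows it errs. The proof of the next lemma shows that a failed refutation
can be attributed to a few rows. We then increase the weights of the columns
that these rows do not fit, and try again.

\begin{LEM}\label{lem:cell}
There are a moderate number $N$, independent of the precisions, and a
polynomial-time algorithm that, given $I$ and the charts, returns either an
exclusion with factor $N$ or a list of at most $N$ constraints.

Suppose that $I$ is unsatisfiable, that the charts are right for distinct
variables $b_1,\dots,b_i\in B$, and that a list is returned. Then some listed
constraint contains a variable of $B\setminus\{b_1,\dots,b_i\}$.
\end{LEM}
\begin{proof}
Let $T=\bigotimes_{j\le i}\F^{1+|K_j|}$. Its dimension is at most $M$. Let $e$
be the functional that reads the first coordinate in every factor. An
\emph{$\A$-violation} is a quadruple of rows of one constraint of $I$ such that
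an operation of $\A$, applied to the first three rows or to all four, gives a
tuple outside that constraint. Put
\[ \theta=\frac{1}{8k(|\PP|+2k^2)M^4}. \]
We keep weights on each $X_j$, initially all $1$, and perform
$\lceil6k\ln n\rceil$ rounds. A round has the following steps.

\begin{enumerate}
\item \emph{Restrict the rows.} Call a row $t\in R_j$ with
$t|K_j\in V_j^{K_j}$ \emph{heavy} if the columns of $X_j$ that it does not fit
carry more than a $\theta$ fraction of the weight. The greedy algorithm finds
$Z_j\subseteq X_j$ with $|Z_j|\le1+\theta^{-1}\ln n$ such that no heavy row
fits all of $Z_j$. Let $S_j$ be the set of rows $t\in R_j$ that satisfy
$t|K_j\in V_j^{K_j}$ and fit all of $Z_j$.

\item \emph{Label the rows.} A \emph{witness} for a row $t$ of $I$ is a tuple
$w\in S_1\times\dots\times S_i$ such that each $w_j$ agrees with $t$. Put
$\xi(w)=\bigotimes_j(1,w_j|K_j)$, and let $U(t)$ be the span of the vectors
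$\xi(w)$ of all witnesses for $t$. The entries of a witness can be chosen
independently, so $U(t)$ is a tensor product of $i$ explicit spans. Hence we
can compute at most $M$ witnesses whose vectors span it.

\item \emph{Choose violation bases.} For each $\A\in\PP$, consider the tensors
$\xi(w^1)\otimes\dots\otimes\xi(w^4)$, where $w^1,\dots,w^4$ are witnesses for
the four rows of an $\A$-violation. Choose at most $M^4$ of them that form a
basis of their span. Record the constraints of the chosen violations.

\item \emph{Choose row bases.} For each $j$, let
$m_j=\lfloor\delta_j|G_j|\rfloor$. Starting from $G_j\cap S_j$, do the
following $2m_j+1$ times. Choose pairs $(t,w)$, each consisting of a remaining
row and a witness for it, whose vectors $\xi(w)$ form a basis of the sum of the
spaces $U(t)$ over all remaining rows. Except in the last repetition, delete
the rows $t$ of the chosen pairs. Let $G'_j$ be the set of rows that remain.

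\item \emph{Test.} Add $G'_1,\dots,G'_i$ to $I$ as new constraints and apply
Lemma~\ref{lem:test}. If $e$ vanishes on $T_0$, return the sets
$E_j=G_j\setminus G'_j$.

\item \emph{Reweight.} Call $x\in X_j$ a \emph{misfit} of a basis if $w_j$ does
not fit $x$ for some witness $w$ used in that basis. Double the weight of $x$
if it is a misfit of some violation basis, or if, for some $j'$, it is a misfit
of at least a $1/(2k)$ fraction of the $2m_{j'}+1$ row bases chosen for $j'$.
\end{enumerate}
After the last round, return $R_1,\dots,R_i$ and all recorded constraints.

\medskip
We first check that the sets $E_j$ form an exclusion. Suppose a solution $s$
has $s|R_j\in G'_j$ for all $j$. Then $w=(s|R_j)_j$ is a witness for all its
rows, so $\xi(w)\in T_0$. As $e(\xi(w))=1$, step~5 does not return. Moreover,
$|E_j|\le(|Z_j|+1+2M)\delta_j|G_j|$. This factor and the length of the list are
bounded by a moderate number $N$.

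Now assume the hypotheses of the second statement, and suppose that no listed
constraint contains a variable of $B\setminus\{b_1,\dots,b_i\}$.

\medskip\noindent
\emph{Claim. In every round, the weight of $b_j$ in $X_j$ is doubled for some
$j$.}

\smallskip
Consider a round in which this does not happen. Call a witness $w$
\emph{faithful} if $w_j$ fits $b_j$ for all $j$. All witnesses in the violation
bases are faithful. For each $j$, more than half of its row bases contain only
faithful witnesses. These at least $m_j+1$ bases use disjoint sets of rows $t$.
If $|V_j|=2$, one of them therefore uses no $V_j$-foreign row $t$. We call that
basis \emph{clean}.

For $\sigma\in V_1\times\dots\times V_i$, let $e_\sigma$ be the linear
functional on $T$ such that $e_\sigma(\xi(w))=1$ exactly if
$\hat b_j(w_j|K_j)=\sigma_j$ for all $j$. It is the tensor product of the
indicator functions of these conditions, which are affine. We have
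$\sum_\sigma e_\sigma=e$. Since step~5 did not return, some $e_\sigma$ does not
vanish on $T_0$.

Fix this $\sigma$, and call a row $t$ \emph{admissible} if $e_\sigma$ does not
vanish on $U(t)$. By Lemma~\ref{lem:test}, the instance of step~5 has a parity
family $\FF$ whose rows are all admissible. Extend $b_j\mapsto\sigma_j$
arbitrarily to $\tau:B\to D$, and choose $\A\in\PP$ preserving $I[\tau]$. We
make three observations.

\begin{itemize}
\item[(i)] \emph{Let $t$ be a row of a listed constraint, and let $w$ be a
faithful witness for it with $e_\sigma(\xi(w))=1$. Then $t$ agrees with
$\tau$.} Indeed, $w_j(b_j)=\sigma_j$, the row $t$ agrees with $w_j$, and the
scope of $t$ contains no other variables of $B$.

\item[(ii)] \emph{No $\A$-violation consists of admissible rows.} Otherwise
$e_\sigma^{\otimes4}$ does not vanish on the span in step~3, and so equals $1$
on a basis element. By (i), the four rows of the corresponding violation agree
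with $\tau$. This contradicts the choice of $\A$.

\item[(iii)] \emph{If $|V_j|=2$, then $V_j$ is linear for $\A$.} The family
$\FF$ contains an admissible row $t_0\in G'_j$, and the clean basis spans a
space containing $U(t_0)$. So this basis has a pair $(t,w)$ with
$e_\sigma(\xi(w))=1$. By (i), the slice of $t$ is $(R_j)_\tau$, which $\A$
preserves. As $t$ is not $V_j$-foreign, the assertion follows.
\end{itemize}

Let $S_j^\sigma=\{t\in S_j:\hat b_j(t|K_j)=\sigma_j\}$. Add
$S_1^\sigma,\dots,S_i^\sigma$ to $I$ as constraints, and let $J$ be the largest
pairwise consistent subinstance of the result. For $t\in G'_j$, the $j$-th
entry of any witness is $t$ itself. So the admissible rows of $G'_j$ lie in
$S_j^\sigma$. Since the rows of $\FF$ are pairwise consistent, $\FF$ is a parity
family of $J$.

We show that $\A$ preserves $J$. By pairwise consistency, every row of $J$ has
a witness in $\prod_jS_j^\sigma$ and is therefore admissible. By (ii), applying
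an operation of $\A$ to rows of a constraint of $J$ gives a row of the
underlying constraint of $I$. Within $R_j$, the set $S_j^\sigma$ is defined by
restricting some columns to $V_j$ and imposing affine equations on them. These
conditions are preserved, by idempotence if $|V_j|=1$ and by (iii) if
$|V_j|=2$. Adding all rows obtained in this way keeps $J$ pairwise consistent.
By maximality, they already belong to $J$.

Theorem~\ref{the:parity} now gives a solution of $J$, and hence of $I$. This
contradiction proves the claim.

\medskip
If $i=0$, the claim is already a contradiction. Otherwise, note that witnesses
contain no heavy rows. So the misfits of one basis carry at most a
$4M^4\theta$ fraction of the weight of $X_j$. By averaging over the row bases,
the columns doubled in one round carry at most a fraction
$(|\PP|+2k^2)\cdot4M^4\theta=1/(2k)$. After $\ell=\lceil6k\ln n\rceil$ rounds,
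the total weight of each $X_j$ is thus at most $n\exp(\ell/(2k))$. By the claim,
some $b_j$ has weight at least $2^{\ell/k}$. This is impossible because
$6(\ln2-1/2)>1$.
\end{proof}

\subsection{The Search Tree}

We combine the previous lemmas in a search tree of depth $k$. Each level covers
the rows of one constraint by charts. Since exclusions are always correct, we
may continue with any chart that yields one, whether or not it is right.

\begin{proof}[Proof of Theorem~\ref{the:main}]
Let $N_k=N$ be the number from Lemma~\ref{lem:cell}. For $i=k,\dots,1$, put
$\delta_i=1/(2N_i)$, let $\eta_i$ be given by Lemma~\ref{lem:charts} for
$\delta_i$, and put
\[ L_i=\lceil2\eta_i^{-1}\ln n\rceil+1,\qquad N_{i-1}=L_iN_i . \]
All of $N_i$, $L_i$, $1/\delta_i$, and $1/\eta_i$ are moderate.

We define a recursive procedure \textsc{Exclude}. It receives $i\le k$ charts
of precisions $\delta_1,\dots,\delta_i$ and either fails or returns an
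exclusion with factor $N_i$. It first runs the algorithm of
Lemma~\ref{lem:cell} and returns the exclusion if one is found. Otherwise it
fails if $i=k$. If $i<k$, it tries each listed constraint $R$ in turn. It sets
$G=R$ and $E_1=\dots=E_i=\emptyset$, and repeats the following steps while
$G\ne\emptyset$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:charts} to $G$ with precision $\delta_{i+1}$.
\item Call \textsc{Exclude} once for each resulting chart, using it as chart
$i+1$. If all calls fail, abandon $R$.
\item Otherwise take one successful call. Let $G_{i+1}$ be the set of rows of
its new chart, and let $E'_1,\dots,E'_{i+1}$ be its exclusion. Add $E'_j$ to
$E_j$ for $j\le i$, and remove $G_{i+1}\setminus E'_{i+1}$ from $G$.
\end{enumerate}
If $G$ becomes empty, the procedure returns $E_1,\dots,E_i$. If every listed
constraint is abandoned, it fails.

\emph{Soundness.} We have $|E'_{i+1}|\le|G_{i+1}|/2$. So each iteration removes
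at least an $\eta_{i+1}/2$ fraction of $G$, and there are at most $L_{i+1}$
iterations. The returned sets thus have factor $L_{i+1}N_{i+1}=N_i$. Suppose a
solution $s$ has $s|R_j\in G_j\setminus E_j$ for all $j\le i$. Its row $s|R$ was
removed in some iteration, which contradicts the exclusion used in that
iteration. This argument does not use $B$.

\emph{Running time.} Each call makes at most
$NL_{i+1}n^{5\gamma d}\le n^{6\gamma d}=n^{1/k}$ recursive calls, where we use
that $NL_{i+1}$ is moderate. The search tree therefore has $O(n)$ nodes, and
each takes polynomial time.

\emph{Completeness.} Let $I$ be unsatisfiable with backdoor set $B$. There are
$O(n^2)$ applications of Lemma~\ref{lem:charts}. Except with probability
$n^{-3}$, all of them succeed, and we assume that they do. We show by downward
induction on $i$ that a call succeeds whenever its charts are right for
distinct $b_1,\dots,b_i\in B$.

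If Lemma~\ref{lem:cell} gives an exclusion, there is nothing to prove.
Otherwise some listed constraint $R$ contains a further variable
$b_{i+1}\in B$. In particular, $i<k$. When $R$ is tried, each iteration
produces a chart that is right for $b_{i+1}$. The call with this chart succeeds
by induction, so $R$ is not abandoned. For $i=0$ we conclude that
\textsc{Exclude} refutes $I$.

\emph{Finding a solution.} We run \textsc{Exclude} on $I$ and answer
``unsatisfiable'' if it succeeds. Otherwise we go through the variables $x$ one
by one. For each, we add a constraint $x=a$ such that \textsc{Exclude} does not
refute the extended instance. These constraints leave $B$ a backdoor set,
because all operations involved are idempotent. If this yields a solution, we
output it. In every other case we answer ``don't know''.

There are at most $n^2+1$ runs. If $B$ exists, then with probability at least
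$1/2$ every unsatisfiable instance among them is refuted. In that event we
refute $I$ or, if $I$ is satisfiable, keep it satisfiable until all variables
are fixed.
\end{proof}

The algorithm need not be told $k$. We can repeat it indefinitely for all
$k\ge1$ in parallel, giving the runs for $k$ a $2^{-k}$ share of the time. This
is a zero-error algorithm with expected time $f'(k,d)\,n^{O(1)}$, where $k$ is
the size of a smallest strong $(\CONS\cup\BW)$-backdoor set.

\begin{COR}\label{cor:dich}
Let $\Phi$ be a set of conservative operations on finite domains, and let
$\CCC_\Phi$ be the class of instances preserved by some member of $\Phi$.
Consider CSP, with constraints given as tables, parameterized by the domain
size and the size of a smallest strong $\CCC_\Phi$-backdoor set.
\begin{enumerate}
\item If every member of $\Phi$ generates a WNU operation, then the problem has
a zero-error algorithm with fixed-parameter expected running time.
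\item Otherwise it is NP-hard for a fixed domain and backdoor size $0$.
\end{enumerate}
\end{COR}
\begin{proof}
In the first case $\CCC_\Phi\subseteq\CONS$. In the second case the instances
preserved by one member of $\Phi$ already form an NP-hard class, by the
hardness side of the conservative dichotomy~\cite{Bul}.
\end{proof}

\section{Summary}

We have shown that strong backdoor sets into the union of all tractable
conservative classes and all idempotent classes of bounded width can be
exploited at any arity, for constraints given as tables
(Theorem~\ref{the:main}). The algorithm is randomized and never gives a wrong
answer. It does not produce a backdoor set, and by~\cite{GMOSZ,CCH} it cannot be
expected to find a smallest one. The domain size cannot be removed from the
parameter unless W[1]-hard problems have such algorithms: \textsc{Clique} is a
CSP with $k$ variables, and these form a backdoor set. For conservative
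polymorphisms we have thus obtained a complete classification
(Corollary~\ref{cor:dich}).

We have not proved the corresponding statement for all tractable idempotent
classes. For instance, non-conservative Mal'cev classes are not covered in
general. The principal obstacle for our method is that the functionals
$e_\sigma$ exist only over the field in which the backdoor variables are
affine, while Proposition~\ref{pro:words} in general needs several primes.
Theorem~\ref{the:parity} removes this obstacle for the classes considered here.
It also remains open whether the algorithm can be derandomized, and whether it
extends to succinct constraints. Lemmas~\ref{lem:step} and~\ref{lem:charts} rely
on the rows being listed.

\end{document}
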